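\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage[ruled, vlined]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{assumption}{Assumption}

\title[Waste-free SMC without mixing assumptions]{Asymptotic variances are
finite-sample guarantees for waste-free sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Waste-free sequential Monte Carlo (SMC) estimates a normalising constant by
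running Markov chains of length $P_t$ at iterations $t=0,\ldots,T$. Its limiting
error is determined by the MCMC asymptotic variances $v_t$ of the normalised
weights. We prove that these numbers control the error at every sample size. For
reversible kernels with non-negative spectrum, the relative error exceeds $\eps$
at some iteration with probability at most $C\eps^{-2}\sum_t v_t/P_t$. The
constant is universal, the number of chains is arbitrary, and no spectral gap,
burn-in or bound on the weights is needed. With a second-order correction, the
result extends to other kernels, including non-reversible ones. It has two main
consequences. Under a spectral gap $\gamma$, the cost of waste-free SMC is
$\bigO(T^2/(\gamma\eps^2))$, which closes a gap of order $T$ left open by Le
Fay, Chopin and Vihola. Over models with bounded $v_t$, waste-free SMC costs
$\bigO(T^2/\eps^2)$, whereas optimally tuned standard SMC has worst-case cost
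$T^3/\eps^3$, up to logarithms.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

An SMC sampler \citep{DDJ} follows a sequence of distributions
$\pi_0,\ldots,\pi_T$ by reweighting, resampling and moving a set of particles,
and returns an estimate $L_T^N$ of the normalising constant $L_T$ of $\pi_T$. The
standard sampler keeps only the end point of each MCMC run. The waste-free
sampler of \cite{DC} runs $M$ chains of length $P$ and keeps all $N=MP$ states.

For uniformly ergodic kernels and bounded weights, \citet[Theorem 2]{DC} prove
that, as $P\to\infty$ with $T$ fixed and $M$ fixed or growing slowly,
\begin{equation}\label{eq:clt}
\sqrt{MP}\,\bigl(\log L_T^N-\log L_T\bigr)\Rightarrow
\mathcal{N}\Bigl(0,\sum_{t=0}^T v_t\Bigr).
\end{equation}
Here $v_t$ is the asymptotic variance of the normalised weight function along a
\emph{stationary} chain driven by the kernel of iteration $t$. Their tuning
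rules and their variance estimates rest on this formula.

The limit \eqref{eq:clt} does not say how large $P$ must be. The chains are not
stationary, since each starts from a state of an earlier chain, and nothing is
discarded as burn-in. One would expect the initialisation errors to accumulate
over the iterations unless $P$ is large compared with the mixing times of the
kernels. Such a requirement can be much stronger than a bound on $v_t$, which
concerns a single function. Random walk Metropolis on a heavy-tailed target has
no spectral gap \citep{MT}, and neither do many pseudo-marginal kernels
\citep{AR}. On multimodal targets, the gap is often exponentially small.

Two further questions have remained open. The first is the cost of the algorithm
when a spectral gap $\gamma$ does exist. For relative error $\eps$, \cite{LCV}
prove an upper bound of order $T^3/(\gamma\eps^2)$ and a lower bound of order
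$T^2/(\gamma\eps^2)$, and pose the discrepancy as an open problem. The second,
raised by \cite{DC}, is whether keeping the intermediate states gives a provable
advantage over standard SMC.

\subsection{Motivation and plan}

We show that mixing times are not needed to guarantee the accuracy of waste-free
SMC. For reversible kernels with non-negative spectrum, any number of chains,
any chain lengths $P_t\ge2$ and any $\eps\in(0,1]$,
\[
\P\Bigl(\max_{t\le T}\Bigl|\frac{L_t^N}{L_t}-1\Bigr|>\eps\Bigr)
\le\frac{C}{\eps^2}\sum_{t=0}^T\frac{v_t}{P_t},
\]
where $C$ is a numerical constant. This is the bound one would obtain if, at each
iteration, an oracle restarted a single chain from an exact and independent
draw.

Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:theory} states
the general inequality, a refinement that measures the gain from parallel
chains, and a polynomial separation between waste-free and standard SMC.
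Section~\ref{sec:prac} deduces rules for choosing $P_t$ and $M$, and settles the
problem of \cite{LCV}. The appendix contains all the proofs.

\subsection{Related work}

Finite-sample analyses of SMC usually rely on stability of the Feynman--Kac
semigroup \citep{DM04,CDG}, or on a coupling with exact samples \citep{MMS}. The
closest work is \cite{LCV}, who adapt the coupling approach to waste-free SMC
with reversible kernels that have a spectral gap. They also obtain a cost
quadratic in $T$ for standard SMC, under a bound on $\beta$-mixing times.
\cite{Gol} bound the sampling error of SMC in terms of the look-ahead functions
of the model, and handle heavy tails of these functions through an additive
error at each step. We also truncate look-ahead functions, but we bound the total
price of truncation by the $v_t$.

The idea that annealing can be analysed without mixing, through the
\emph{action} of the path of distributions, is due to \cite{GTC25} for Langevin
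diffusions. \cite{GTC26} apply it to normalising constants. They obtain the rate
$\eps^{-2}$ for the continuous-time Jarzynski estimator and $\eps^{-4}$ after
discretisation. \cite{He} develop the action for finite reversible chains and
use it to bound the sampling error of simulated annealing. The sum
$\sum_tv_t/P_t$ is a discrete counterpart of the action, and our
Lemma~\ref{lem:energy} plays the part of the entropy estimates in these papers.
They follow a single trajectory along a continuous path. Here the targets move by
finite jumps, the kernels are general, and the particles interact.

Sums or integrals of asymptotic variances appear in limit theorems for annealed
importance sampling \citep{BCJ,PCB}, and in the thermodynamic length of
\cite{SC}. Waste-free SMC with $M=1$ is a close relative of linked importance
sampling \citep{Neal}.

\section{Algorithms}\label{sec:alg}

\subsection{Notations}

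Let $\nu$ be a probability measure on a measurable space $\mathcal X$, and let
$G_0,\ldots,G_T:\mathcal X\to[0,\infty)$ be measurable. The targets are
\[
\pi_t(\dd x)=\frac1{L_t}G_0(x)\cdots G_t(x)\,\nu(\dd x),\qquad 0<L_t<\infty,
\]
with $\pi_{-1}=\nu$ and $L_{-1}=1$. The normalised weight is
$\bar G_t=G_tL_{t-1}/L_t$, and $g_t=\bar G_t-1$. For $t\ge1$, $K_t$ is a Markov
kernel that leaves $\pi_{t-1}$ invariant, and $K_0(x,\cdot)=\nu$. We call $K_t$
\emph{positive} if it is reversible and its spectrum on $L^2(\pi_{t-1})$ lies in
$[0,1]$. Lazy reversible kernels and random-scan Gibbs samplers are positive.

We write $\mu(f)=\int f\,\dd\mu$, and $\|\cdot\|$ for the $L^2$ norm of a
function or a random variable. The letters $C$ and $c$ denote positive numerical
constants, whose values may change from line to line. They never depend on the
model or on the parameters of the algorithms.

\subsection{Waste-free and standard SMC}

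Algorithm~\ref{alg:wf} is the sampler of \cite{DC}, with a chain length that may
depend on $t$. Its cost is $M\sum_tP_t$. If all the weights vanish at iteration
$t$, then $L_t^N=0$, and we set $\pi_t^N=\nu$ by convention.

\begin{algorithm}
\caption{Waste-free SMC\label{alg:wf}}
\DontPrintSemicolon
\KwIn{Integers $M\ge1$ and $P_0,\ldots,P_T\ge2$}
$\pi_{-1}^N\gets\nu$, $L_{-1}^N\gets1$\;
\For{$t\gets0$ \KwTo $T$}{
  \For{$m\gets1$ \KwTo $M$, independently,}{
    $X_t^{m,0}\sim\pi_{t-1}^N$\;
    $X_t^{m,p}\sim K_t(X_t^{m,p-1},\cdot)$ for $p=1,\ldots,P_t-1$\;}
  $L_t^N\gets L_{t-1}^N\,(MP_t)^{-1}\sum_{m,p}G_t(X_t^{m,p})$\;
  $\pi_t^N\gets\sum_{m,p}G_t(X_t^{m,p})\delta_{X_t^{m,p}}\big/
    \sum_{m,p}G_t(X_t^{m,p})$\;}
\end{algorithm}

The standard sampler has deterministic parameters $N_t,k_t\ge1$. It starts from
$N_0$ independent draws from $\nu$. At iteration $t\ge1$ it draws $N_t$ points
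independently from $\pi_{t-1}^N$, and moves each through $K_t^{k_t}$. Only the
$N_t$ end points enter $L_t^N$ and $\pi_t^N$. Its cost is
$N_0+\sum_{t\ge1}N_tk_t$.

We say that a sampler is \emph{$\eps$-accurate} if
$\P(|L_T^N/L_T-1|\le\eps)\ge9/10$.

\section{Finite-sample theory}\label{sec:theory}

\subsection{Assumptions}

Let $(Y_p)_{p\ge0}$ be a Markov chain with kernel $K_t$ and $Y_0\sim\pi_{t-1}$.
Define
\[
\chi_t^2=\pi_{t-1}(g_t^2),\qquad
v_t=\lim_{n\to\infty}\frac1n\Var\Bigl(\sum_{p=0}^{n-1}g_t(Y_p)\Bigr).
\]

\begin{assumption}[V]
For each $t$, $\chi_t<\infty$ and one of the following holds.
\begin{itemize}
\item[(R)] $K_t$ is reversible and $v_t<\infty$. We then set $b_t=\chi_t$.
\item[(P)] The Poisson equation $\psi_t-K_t\psi_t=g_t$ has a solution in
$L^2(\pi_{t-1})$. We then set $b_t=\|\psi_t\|$.
\end{itemize}
\end{assumption}

Condition (R) asks only that the variance in \eqref{eq:clt} be finite. The kernel
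need not even be irreducible. Condition (P) allows non-reversible kernels, and
implies that $v_t$ exists and is finite. It holds under the assumptions of
\cite{DC}, and under those of \cite{LCV}. Our bounds are expressed through
\[
\alpha_t=\frac{v_t}{P_t}+\frac{b_t^2}{P_t^2},\qquad A=\sum_{t=0}^T\alpha_t .
\]
For positive kernels $\chi_t^2\le v_t$, so (R) gives
$A\le\frac32\sum_tv_t/P_t$.

\subsection{Non-asymptotic bound}

Our main result is the following.

\begin{thm}\label{thm:main}
Under Assumption (V), for all $T\ge0$, $M\ge1$, $P_0,\ldots,P_T\ge2$ and
$\eps\in(0,1]$, the output of Algorithm~\ref{alg:wf} satisfies
\begin{align}
\P\Bigl(\max_{0\le t\le T}\Bigl|\frac{L_t^N}{L_t}-1\Bigr|>\eps\Bigr)
&\le\frac{CA}{\eps^2},\label{eq:max}\\
\E\Bigl(\sqrt{L_T^N/L_T}-1\Bigr)^2&\le CA.\label{eq:hell}
\end{align}
\end{thm}

For $M=1$ the bound has the right order on every model to which \eqref{eq:clt}
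applies with a non-zero variance. Indeed, by Fatou's lemma, the left side of
\eqref{eq:hell} is at least $(1/4+o(1))A$ as $P\to\infty$.

The square root in \eqref{eq:hell} cannot be removed. By considering the event
that one initial particle is resampled at every iteration, one finds
\[
\E(L_T^N/L_T)^2\ge\nu\bigl((\dd\pi_T/\dd\nu)^2\bigr)\prod_t(MP_t)^{-2}.
\]
If $\nu,\pi_0,\pi_1$ are centred Gaussians with variances $1$, $3/2$, $9/4$, and
the kernels sample exactly, then (V) holds and $L_1^N$ has infinite variance.

The proof rests on three observations. First, once multiplied by $L_t^N/L_t$, the
particle measure has expectation exactly $\pi_t$. Until this ratio becomes large,
non-negative error terms can therefore be bounded as if the chains were
stationary. Second, the dependence of the future output on the current state
satisfies an energy identity that telescopes over $t$. The error created at
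iteration $t$ is absorbed, up to $C\alpha_t$, by the energy that the chains
dissipate at that iteration. Third, resampling adds noise in proportion to the
diversity of the particles, but it also removes a fraction of order $1/M$ of this
diversity. Its total contribution is thus bounded by the diversity that the
chains create.

The theorem also controls the particle approximation of $\pi_T$.

\begin{cor}\label{cor:exp}
Under Assumption (V), the squared Hellinger distance between $\pi_T$ and the law
of a particle drawn from $\pi_T^N$ is at most $CA$. Further, let
$\bar\varphi=\varphi-\pi_T(\varphi)$ satisfy $|\bar\varphi|\le1$. Suppose that
$\bar G_T\bar\varphi$ satisfies the same condition, (R) or (P), as $g_T$, and
define $\alpha_T^\varphi$ as $\alpha_T$ with this function in place of $g_T$.
Then, for $\eps\in(0,1]$,
\[
\P\bigl(|\pi_T^N(\varphi)-\pi_T(\varphi)|>\eps\bigr)
\le C(A+\alpha_T^\varphi)/\eps^2 .
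\]
\end{cor}

\subsection{Dependence on the number of chains}

Theorem~\ref{thm:main} holds uniformly in $M$, while \eqref{eq:clt} suggests a
gain of a factor $M$. To describe when this gain occurs, let
$\tau_t\in[1,\infty]$ be the smallest constant such that
\[
\Var_{\pi_{t-1}}(f)\le\tau_t\,\pi_{t-1}\bigl(f(I-K_t^{P_t})f\bigr)
\quad\text{for all }f\in L^2(\pi_{t-1}),
\]
with $\tau_t=\infty$ if there is none.

\begin{thm}\label{thm:par}
Under Assumption (V), with $\kappa=\min(M,\,T+1,\,\max_t\tau_t)$,
\[
\E\Bigl|\frac{L_T^N}{L_T}-1\Bigr|\le C\Bigl(\sqrt{\frac{\kappa A}{M}}+A\Bigr).
\]
\end{thm}

For a fixed model and $P_t=P$, the two terms have orders $(MP)^{-1/2}$ and
$P^{-1}$. The first dominates when $M\ll P$, which is the regime in which
\cite{DC} prove \eqref{eq:clt}. The next proposition shows that the second term
is necessary, and that $A$ cannot be replaced by $A/M$ in
Theorem~\ref{thm:main}.

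\begin{prop}\label{prop:sharp}
For every $M\ge1$ and $a\in(0,1]$, there is a two-state model with positive
kernels and $T=\lceil\log_2(20M)\rceil$ such that, for $P_t=2$, one has $A\le Ca$
and $\P(L_T^N/L_T\le1-a/4)\ge1/2$.
\end{prop}

\subsection{Comparing the costs of standard and waste-free SMC}

For $T\ge1$, let $\mathcal C_T$ be the class of models with horizon $T$, positive
kernels, and $v_t\le6$ for all $t$.

\begin{thm}\label{thm:sep}
Let $\eps\in(0,1/16]$.
\begin{enumerate}
\item Waste-free SMC with $M=1$ and $P_t=\lceil CT/\eps^2\rceil$ is
$\eps$-accurate for every model in $\mathcal C_T$. Its cost is
$\bigO(T^2/\eps^2)$.
\item Standard SMC with $N_t=\lceil CT/\eps^2\rceil$ and
$k_t=\lceil CT/\eps\rceil$ is $\eps$-accurate for every model in $\mathcal C_T$.
Its cost is $\bigO(T^3/\eps^3)$.
\item Let $n\ge1$, $r=\lceil3\log_2(n/\eps)\rceil$ and $T=nr$. There is a model
in $\mathcal C_T$, with a finite state space, uniformly ergodic kernels and
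$\bar G_t\le4$, on which every $\eps$-accurate standard sampler costs at least
$cT^3/(\eps^3r^3)$.
\end{enumerate}
\end{thm}

Thus, up to logarithms, discarding the intermediate states raises the cost
$T^2/\eps^2$ to the power $3/2$ in the worst case. The lower bound holds even when
every $N_t$ and $k_t$ is chosen with full knowledge of the model. The standard
sampler needs many particles to reduce its variance and long runs to reduce its
initialisation error, and it pays for the product of the two. In waste-free SMC,
the same Markov steps do both jobs.

\section{Practical considerations}\label{sec:prac}

\subsection{Choice of $P_t$}

Minimising the bound of Theorem~\ref{thm:main} for a given budget leads to the
usual square-root allocation.

\begin{cor}\label{cor:length}
Suppose that (R) holds for all $t$. Let $s_t=(v_t+\chi_t^2)^{1/2}$,
$\Lambda=\sum_ts_t$ and $\eps\in(0,1]$. With $M=1$ and
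$P_t=\max(2,\lceil C\Lambda s_t/\eps^2\rceil)$, Algorithm~\ref{alg:wf} is
$\eps$-accurate, at cost at most $2(T+1)+C\Lambda^2/\eps^2$.
\end{cor}

The quantity $\Lambda$ is a discrete thermodynamic length. Such lengths describe
the cost of annealing asymptotically \citep{SC,PCB}. The corollary attains this
cost at every accuracy, with an overhead of two steps per iteration.

\subsection{Choice of $M$ under a spectral gap}

\begin{cor}\label{cor:gap}
Suppose that $\chi_t\le1$, and that $\|K_tf\|\le(1-\gamma)\|f\|$ for all $t$ and
all centred $f\in L^2(\pi_{t-1})$, where $\gamma\in(0,1]$. Let $\eps\in(0,1]$ and
$P_t=P$. Algorithm~\ref{alg:wf} is $\eps$-accurate whenever
\[
P\ge\frac{C(T+1)}{\gamma\eps}\qquad\text{and}\qquad
MP\ge\frac{C(T+1)}{\gamma\eps^2}.
\]
In particular, any $M\le1/\eps$ achieves the cost
$\bigO\bigl((T+1)^2/(\gamma\eps^2)\bigr)$.
\end{cor}

These are the assumptions of \citet[Theorem 3.5]{LCV}, without reversibility.
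The cost improves on theirs by a factor $T$, and matches the lower bound that
follows from their Proposition 3.1 as $\eps\to0$. For their log-concave tempering
sequences in dimension $d$, where $T$ is of order $d^{1/2}$, the cost falls from
$d^{3/2}/(\gamma\eps^2)$ to $d/(\gamma\eps^2)$, up to logarithms.

\subsection{Multimodal targets}

Asymptotic variances behave well under mixtures, unlike spectral gaps. The
following is a version of the observation of \cite{He} that a bottleneck matters
only if mass has to cross it.

\begin{prop}\label{prop:mix}
Let $\pi_{t-1}=\sum_iw_i\pi_{t-1}^i$ and $\pi_t=\sum_iw_i\pi_t^i$ be countable
mixtures of densities, with the same weights. Let $K_t$ and $K_t^i$ be the
Metropolis--Hastings kernels for $\pi_{t-1}$ and $\pi_{t-1}^i$, built from a
common proposal density. Define $s_{t,i}$ as $s_t$ for the $i$-th component. Then
$s_t^2\le\sum_iw_is_{t,i}^2$.
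\end{prop}

A bound on $s_t$ that holds for every component therefore holds for the mixture.
The cost in Corollary~\ref{cor:length} is then independent of the number of
modes, their weights and the distances between them. Note that tempering does not
keep the weights of the modes constant in general.

\section{Concluding remarks}

\subsection{Scope of the comparison}

Theorem~\ref{thm:sep} compares worst cases, for a prescribed sequence of targets
and kernels. It does not say that waste-free SMC has the smaller asymptotic
variance on every model. Its lower bound also does not cover samplers that insert
additional distributions into the sequence.

\subsection{Further work}

We have assumed that the targets, kernels and chain lengths are fixed in advance.
The results apply conditionally when these are tuned on an independent pilot run.
On-line adaptation breaks the unbiasedness on which our proof relies, and needs a
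separate argument. We have not optimised the numerical constants, which are
large, and we do not know whether the factor $\kappa$ in Theorem~\ref{thm:par} is
sharp in all regimes.

\appendix
\section{Proofs}

\subsection{Proof of Theorems~\ref{thm:main} and \ref{thm:par}}
\label{sub:main}

Write $\mu_t=\pi_{t-1}$ for $0\le t\le T+1$, and define
\[
R_t=\frac1{P_t}\sum_{p=0}^{P_t-1}K_t^p,\qquad
Q_t(x,\dd y)=R_t(x,\dd y)\,\bar G_t(y).
\]
Then $\mu_tQ_t=\mu_{t+1}$ and $Q_t1=1+R_tg_t$.

The first two lemmas concern the stationary chain $(Y_p)$ of a single iteration,
so we drop the index $t$. The inner product is that of $L^2(\mu)$.

\begin{lem}\label{lem:stat}
Under (R) or (P), for every $n\ge1$ and every bounded $f$,
\begin{align}
\Bigl\|\frac1n\sum_{p=0}^{n-1}g(Y_p)\Bigr\|^2
&\le5\Bigl(\frac vn+\frac{b^2}{n^2}\Bigr),\label{eq:var}\\
|\langle f,Rg\rangle|&\le\sqrt\alpha\,\|f(Y_P)-f(Y_0)\|.\label{eq:dual}
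\end{align}
\end{lem}

\begin{proof}
Under (P), we use the decomposition of \cite{GL}:
\[
\sum_{p=0}^{n-1}g(Y_p)=\sum_{p=1}^n\{\psi(Y_p)-K\psi(Y_{p-1})\}
+\psi(Y_0)-\psi(Y_n).
\]
The terms in braces are stationary martingale differences. Hence
$v=\|\psi\|^2-\|K\psi\|^2$, and the norm in \eqref{eq:var} is at most
$\sqrt{v/n}+2b/n$. This gives \eqref{eq:var}. Since $Rg=(I-K^P)\psi/P$,
stationarity yields
\[
\langle f,Rg\rangle=P^{-1}\,\E\bigl[\psi(Y_P)\{f(Y_P)-f(Y_0)\}\bigr],
\]
which gives \eqref{eq:dual}.

Under (R), let $\mathsf m$ be the spectral measure of $g$ on $[-1,1]$. It has
mass $\chi^2$, and $v=\int\frac{1+\lambda}{1-\lambda}\mathsf m(\dd\lambda)$
\citep{KV}. In particular it has no atom at $1$. The left side of \eqref{eq:var}
is the integral of
\[
\frac{1+\lambda}{n(1-\lambda)}-\frac{2\lambda(1-\lambda^n)}{n^2(1-\lambda)^2}
\le\frac{1+\lambda}{n(1-\lambda)}+\frac1{n^2},
\]
which proves \eqref{eq:var}. Next, $Rg=(I-K^P)^{1/2}\phi(K)g$, where
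$\phi(\lambda)=(1-\lambda^P)^{1/2}/\{P(1-\lambda)\}$. We have
$\phi^2\le1/\{P(1-\lambda)\}$ on $[0,1)$ and $\phi^2\le1/P^2$ on $[-1,0)$, so
$\|\phi(K)g\|^2\le\alpha$. Finally,
$\langle f,(I-K^P)f\rangle=\frac12\|f(Y_P)-f(Y_0)\|^2$, and \eqref{eq:dual}
follows by Cauchy--Schwarz.
\end{proof}

The next lemma removes the weight $\bar G$ from a quadratic form, although
$\bar G$ may vanish on most of the space. It uses the overlap between two
segments of the same chain.

\begin{lem}\label{lem:overlap}
Let $f$ and $f'$ take values in $[1/2,3/2]$, and let
\[
D=\int\mu(\dd x)Q(x,\dd y)\{f'(y)-f(x)\}^2 .
\]
Then $\|f(Y_P)-f(Y_0)\|^2\le180(D+\alpha)$.
\end{lem}

\begin{proof}
Let $j=\lfloor P/2\rfloor$, $n=P-j\ge P/2$, and
$W'=n^{-1}\sum_{p=j}^{P-1}\bar G(Y_p)$. By \eqref{eq:var},
$\|W'-1\|^2\le20\alpha$. Fix $0\le i\le j$ and put $\Delta=f(Y_i)-f(Y_0)$. Then
\[
W'\Delta^2\le\frac2n\sum_{p=j}^{P-1}\bar G(Y_p)
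\Bigl[\{f'(Y_p)-f(Y_0)\}^2+\{f'(Y_p)-f(Y_i)\}^2\Bigr].
\]
The lags $p$ and $p-i$ lie in $\{0,\ldots,P-1\}$, and
\[
PD=\sum_{p=0}^{P-1}\E\bigl[\bar G(Y_p)\{f'(Y_p)-f(Y_0)\}^2\bigr].
\]
By stationarity, $\E[W'\Delta^2]\le4PD/n\le8D$. Since $|\Delta|\le1$,
\[
\|\Delta\|^2\le8D+\|W'-1\|\,\|\Delta\|\le8D+10\alpha+\tfrac12\|\Delta\|^2 .
\]
Thus $\|\Delta\|^2\le20(D+\alpha)$. As $P\ge2$, $P$ is a sum of three integers in
$[0,j]$, and the triangle inequality completes the proof.
\end{proof}

The classical analysis of SMC \citep{DM04} uses the look-ahead functions
$Q_t\cdots Q_T1$, which need not be square integrable here. We replace them by
clipped versions. Fix $\delta\in(0,1/2]$. For each horizon $n\le T+1$, set
$h_n^n=1$ and, for $t=n-1,\ldots,0$,
\[
h_t^n=\max\bigl(1-\delta,\min(1+\delta,Q_th_{t+1}^n)\bigr),\qquad
e_t^n=Q_th_{t+1}^n-h_t^n,
\]
\[
D_t^n=\int\mu_t(\dd x)Q_t(x,\dd y)\{h_{t+1}^n(y)-h_t^n(x)\}^2,\qquad
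d_t^n=D_t^n+\delta\,\mu_t(|e_t^n|).
\]
From now on, an omitted superscript means $n=T+1$.

\begin{lem}\label{lem:energy}
For $0\le s\le n\le T+1$,
\[
\mu_s\bigl((h_s^n-1)^2\bigr)+\sum_{t=s}^{n-1}d_t^n
\le C\sum_{t=s}^{n-1}\alpha_t .
\]
\end{lem}

\begin{proof}
Put $f_t=h_t^n-1$. The definition of the clipping gives
$f_te_t^n=\delta|e_t^n|$, and we have $Q_tf_{t+1}=f_t+e_t^n-R_tg_t$. Expanding
the square in $D_t^n$,
\begin{align*}
D_t^n&=\mu_{t+1}(f_{t+1}^2)-2\mu_t(f_t\,Q_tf_{t+1})+\mu_t(f_t^2\,Q_t1)\\
&=\mu_{t+1}(f_{t+1}^2)-\mu_t(f_t^2)-2\delta\mu_t(|e_t^n|)
+\mu_t\bigl((2f_t+f_t^2)R_tg_t\bigr).
\end{align*}
Since $R_tg_t$ is centred, the last term equals $\mu_t((h_t^n)^2R_tg_t)$. The map
$z\mapsto z^2$ is $3$-Lipschitz on $[1/2,3/2]$. Hence \eqref{eq:dual} and
Lemma~\ref{lem:overlap} give
\begin{equation}\label{eq:absorb}
\mu_t\bigl((h_t^n)^2R_tg_t\bigr)\le3\sqrt{180\,\alpha_t(D_t^n+\alpha_t)}
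\le\tfrac12D_t^n+C\alpha_t .
\end{equation}
Therefore $\mu_t(f_t^2)+\frac12d_t^n\le\mu_{t+1}(f_{t+1}^2)+C\alpha_t$. Sum over
$t$ and use $f_n=0$.
\end{proof}

We now turn to the particles. Let $Z_t=L_{t-1}^N/L_{t-1}$, so that $Z_0=1$.
Define the unnormalised measures before and after resampling,
\[
\eta_t=Z_t\,\pi_{t-1}^N,\qquad
\zeta_t=\frac{Z_t}M\sum_{m=1}^M\delta_{X_t^{m,0}}.
\]
Both have mass $Z_t$, and
\[
\eta_{t+1}(f)=\frac{Z_t}M\sum_{m=1}^MS_t^m(f),\qquad
S_t^m(f)=\frac1{P_t}\sum_{p=0}^{P_t-1}(\bar G_tf)(X_t^{m,p}).
\]
Let $\cF_t$ be generated by the iterations before $t$, and $\cF_t'$ by $\cF_t$
and the points $X_t^{m,0}$. For $f\ge0$,
\[
\E[\zeta_t(f)\mid\cF_t]=\eta_t(f),\qquad
\E[\eta_{t+1}(f)\mid\cF_t']=\zeta_t(Q_tf).
\]
By induction we recover the usual unbiasedness property:
\begin{equation}\label{eq:unb}
\E\,\eta_t(f)=\E\,\zeta_t(f)=\mu_t(f).
\end{equation}
In particular, a $\mu_t$-null set is almost surely null for $\eta_t$ and
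$\zeta_t$, so we may ignore the set where $Q_t1=\infty$.

The noise due to resampling is measured by
\[
V_t=\E\Bigl[\min_{z\in\mathbb R}\eta_t\bigl((h_t-z)^2\bigr)\Bigr].
\]

\begin{lem}\label{lem:div}
With $\kappa$ as in Theorem~\ref{thm:par}, $\sum_{t=0}^TV_t\le C\kappa A$.
\end{lem}

\begin{proof}
By \eqref{eq:unb}, $V_t\le\Var_{\mu_t}(h_t)$. This is at most $CA$ by
Lemma~\ref{lem:energy}, and at most $90\tau_t(D_t+\alpha_t)$ by
Lemma~\ref{lem:overlap} when $\tau_t<\infty$. Summing over $t$ gives the bounds
$C(T+1)A$ and $CA\max_t\tau_t$. It remains to prove the bound $CMA$.

Fix $n\le T$. For $t\le n$, put $u_t=h_t^n$ and $\rho_t=h_t/u_t$. The function
$\rho_t$ takes values in
\[
\mathcal I=\Bigl[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}\Bigr]
\subset[1/3,3],
\]
an interval of length at most $6\delta$. For a finite measure $\xi$, let
\[
F_t^z=u_t(\rho_t-z)^2,\qquad\Psi_t(\xi)=\min_{z\in\mathbb R}\xi(F_t^z).
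\]
When $\xi\ne0$, the minimiser is $\xi(h_t)/\xi(u_t)\in\mathcal I$. Since
$u_n=1$, we have $V_n=\E\Psi_n(\eta_n)$. We follow $\Psi_t$ through the two steps
of an iteration. On $\{Z_t=0\}$ all the measures involved vanish, so we may
assume $Z_t>0$.

\emph{Resampling.} Let $z$ be the minimiser for $\eta_t$, and $f=h_t-zu_t$. Then
$\eta_t(f)=0$, $\Psi_t(\eta_t)=\eta_t(f^2/u_t)$, and
\[
\Psi_t(\zeta_t)=\zeta_t(f^2/u_t)-\frac{\zeta_t(f)^2}{\zeta_t(u_t)} .
\]
We have $\zeta_t(u_t)\le3Z_t/2$. As the $M$ draws are conditionally independent
and $u_t\ge1/2$,
\[
\E[\zeta_t(f)^2\mid\cF_t]=\frac{Z_t}M\eta_t(f^2)
\ge\frac{Z_t}{2M}\Psi_t(\eta_t).
\]
Consequently,
\begin{equation}\label{eq:contract}
\E\Psi_t(\zeta_t)\le\theta\,\E\Psi_t(\eta_t),\qquad\theta=1-\frac1{3M}.
\end{equation}

\emph{Moving and reweighting.} For $t<n$, define
\[
\Delta_t(x)=\int Q_t(x,\dd y)\,u_{t+1}(y)\{\rho_{t+1}(y)-\rho_t(x)\}^2 .
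\]
The integrand equals
\[
\frac{\bigl[\{h_{t+1}(y)-h_t(x)\}-\rho_t(x)\{u_{t+1}(y)-u_t(x)\}\bigr]^2}
{u_{t+1}(y)},
\]
so $\mu_t(\Delta_t)\le4D_t+36D_t^n$. For $z\in\mathcal I$, expanding
$\rho_{t+1}(y)-z$ around $\rho_t(x)-z$ gives
\begin{align*}
Q_tF_{t+1}^z&=\Delta_t+2(\rho_t-z)(e_t-\rho_te_t^n)+(\rho_t-z)^2(u_t+e_t^n)\\
&\le F_t^z+\Delta_t+C\delta\,(|e_t|+|e_t^n|).
\end{align*}
Take for $z$ the minimiser for $\zeta_t$, which is $\cF_t'$-measurable. The last
two terms do not depend on $z$, so \eqref{eq:unb} yields
\begin{equation}\label{eq:create}
\E\Psi_{t+1}(\eta_{t+1})\le\E\,\zeta_t(Q_tF_{t+1}^z)
\le\E\Psi_t(\zeta_t)+C(d_t+d_t^n).
\end{equation}

\emph{Summation.} By Lemma~\ref{lem:energy},
$\Psi_0(\eta_0)\le\nu(F_0^1)\le2\nu((h_0-u_0)^2)\le CA$. Iterating
\eqref{eq:contract} and \eqref{eq:create},
\[
V_n\le C\theta^nA+C\sum_{t=0}^{n-1}\theta^{n-1-t}(d_t+d_t^n).
\]
The sequence $t\mapsto\theta^{n-1-t}$ is positive and increasing, so it is a
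non-negative combination of the indicators $\ind\{t\ge s\}$, $0\le s<n$. Applying
Lemma~\ref{lem:energy} for each $s$ gives
$\sum_{t<n}\theta^{n-1-t}d_t^n\le C\sum_{t<n}\theta^{n-1-t}\alpha_t$. We now sum
over $n$, and use $\sum_{i\ge0}\theta^i=3M$:
\[
\sum_{n=0}^TV_n\le CM\Bigl(A+\sum_{t=0}^T(d_t+\alpha_t)\Bigr)\le CMA.\qedhere
\]
\end{proof}

We can now decompose the error. Let
\[
U_t=\zeta_t(h_t)-\eta_t(h_t),\qquad
U_t'=\eta_{t+1}(h_{t+1})-\zeta_t(Q_th_{t+1}).
\]
These variables are centred given $\cF_t$ and $\cF_t'$ respectively. For
$t\le T+1$,
\begin{equation}\label{eq:decomp}
\eta_t(h_t)=1+\cM_t+B_t,\qquad|\eta_t(h_t)-Z_t|\le\delta Z_t,
\end{equation}
where $\cM_t=\sum_{s<t}(U_s+U_s')$ is an $(\cF_t)$-martingale and
$B_t=\nu(h_0)-1+\sum_{s<t}\zeta_s(e_s)$. Also
$\eta_{T+1}(h_{T+1})=Z_{T+1}$.

Taking expectations at $t=T+1$ shows that $1-\nu(h_0)=\sum_s\mu_s(e_s)$. Hence
$B^*=\max_t|B_t|$ satisfies, by \eqref{eq:unb} and Lemma~\ref{lem:energy},
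\begin{equation}\label{eq:drift}
\E B^*\le2\sum_{t=0}^T\mu_t(|e_t|)\le CA/\delta .
\end{equation}

Let $\omega_t(x)$ be the variance of $S_t^1(h_{t+1})$ given $X_t^{1,0}=x$. By
conditional independence,
\[
\E[U_t^2\mid\cF_t]=\frac{Z_t}M\min_z\eta_t\bigl((h_t-z)^2\bigr),\qquad
\E[(U_t')^2\mid\cF_t']=\frac{Z_t}M\zeta_t(\omega_t).
\]
To bound $\mu_t(\omega_t)$, take a stationary chain and set
\[
J_i=\frac1{P_t}\sum_{p=0}^{P_t-1}\bar G_t(Y_p)\{h_{t+1}(Y_p)-h_t(Y_0)\}^i,
\qquad i=0,1,2.
\]
Then $|J_1|\le J_0$, $J_1^2\le J_0J_2$ and $\E J_2=D_t$. Separating the cases
$J_0\le2$ and $J_0>2$ gives $J_1^2\le2J_2+4(J_0-1)^2$. The average of
$\bar G_th_{t+1}$ along the chain differs from $h_t(Y_0)$ by
$J_1+(J_0-1)h_t(Y_0)$. Thus
\begin{equation}\label{eq:omega}
\mu_t(\omega_t)\le4D_t+13\,\Var(J_0),
\end{equation}
and $\Var(J_0)\le5\alpha_t$ by \eqref{eq:var}.

Let $\sigma$ be the first $t\le T$ such that $Z_t>2$, with $\sigma=T+1$ if there
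is none. The event $\{\sigma>t\}$ belongs to $\cF_t$, and $Z_t\le2$ on it. By
orthogonality, \eqref{eq:unb}, and Lemmas~\ref{lem:energy} and \ref{lem:div},
\begin{equation}\label{eq:mart}
\E\cM_\sigma=0,\qquad
\E\cM_\sigma^2\le\frac2M\sum_{t=0}^T\{V_t+\mu_t(\omega_t)\}
\le\frac{C\kappa A}M\le CA .
\end{equation}

\begin{proof}[Proof of \eqref{eq:max}]
Take $\delta=\eps/4$. By Doob's inequality, \eqref{eq:mart} and
\eqref{eq:drift}, the event
\[
\Bigl\{\max_{t\le\sigma}|\cM_t|\le\eps/4,\quad B^*\le\eps/4\Bigr\}
\]
has probability at least $1-CA/\eps^2$. On this event, \eqref{eq:decomp} gives,
for all $t\le\sigma$,
\[
1-\eps\le\frac{1-\eps/2}{1+\eps/4}\le Z_t\le\frac{1+\eps/2}{1-\eps/4}\le1+\eps.
\]
In particular $Z_\sigma\le2$, which forces $\sigma=T+1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:hell} and of Theorem~\ref{thm:par}]
Take $\delta=1/4$, write $Z=Z_{T+1}$, and let
$\Omega=\{|\cM_\sigma|+B^*\le1/2\}$. If $\sigma\le T$, then
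$\eta_\sigma(h_\sigma)>3/2$. So on $\Omega$ we have $\sigma=T+1$ and
$Z-1=\cM_\sigma+B_{T+1}$.

It follows that $(1-Z)_+\le2(|\cM_\sigma|+B^*)$, both on and off $\Omega$. As
$\E Z=1$,
\begin{equation}\label{eq:L1}
\E|Z-1|=2\,\E(1-Z)_+\le4\bigl(\|\cM_\sigma\|+\E B^*\bigr).
\end{equation}
With \eqref{eq:drift} and \eqref{eq:mart}, this proves Theorem~\ref{thm:par}.

Next, we claim that
\[
1-\sqrt Z\le-\tfrac12\cM_\sigma+21\cM_\sigma^2+5B^* .
\]
On $\Omega$, this follows from $2(1-\sqrt z)\le(z-1)^2-(z-1)$ for $z\ge0$. Off
$\Omega$ we have $1\le16\cM_\sigma^2+4B^*$, and the claim follows from
$1+\cM_\sigma/2\le(5+\cM_\sigma^2)/4$. Taking expectations,
$\E(\sqrt Z-1)^2=2\,\E(1-\sqrt Z)\le CA$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}

Extend the probability space by drawing $X$ from $\pi_T^N$, and let
$Z=L_T^N/L_T$. By \eqref{eq:unb}, $X$ has law $\pi_T$ under $Z\,\dd\P$. The
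squared Hellinger distance between this measure and $\P$ is $\E(\sqrt Z-1)^2$,
and it can only decrease when passing to the laws of $X$.

For the second claim, replace $G_T$ by $G_T(1+\bar\varphi)$. This changes neither
$L_T$ nor the simulated points, and it replaces $Z$ by
$Z'=Z\{1+\pi_T^N(\bar\varphi)\}$. The quantities $\sqrt v$ and $b$ are
subadditive in the function, so $\alpha_T$ is replaced by at most
$2\alpha_T+2\alpha_T^\varphi$. If $Z$ and $Z'$ are both within $\eps/3$ of $1$,
then $|\pi_T^N(\bar\varphi)|\le\eps$. Apply \eqref{eq:max} to the two models.

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\mathcal X=\{0,1\}$, $w_t=a2^{t-T}$ and $q_t=2^{(t-T)/2}/40$. Take
$\nu\propto(1,w_0)$, $G_0=1$, and $G_t(x)=1+x$ for $t\ge1$, so that
$\pi_t\propto(1,w_t)$. For $t\ge1$, set $K_t(1,0)=q_t$ and
$K_t(0,1)=q_tw_{t-1}$. This kernel is positive, with spectral gap at least
$q_t$. Thus $v_t\le2w_{t-1}/q_t=40a2^{(t-T)/2}$, and $A\le Ca$.

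Let $E$ be the event that the $2M$ initial particles all equal $0$. The choice of
$T$ gives $\P(E)\ge0.9$ and $L_T\ge1+0.9a$. Given $E$, the measure
$L_t^N\pi_t^N$ has expectation $\delta_0R_1G_1\cdots R_tG_t$, whose total mass is
at most $L_t/\nu(\{0\})\le2$. Its mass $z_t$ at state $1$ therefore satisfies
$z_0=0$ and $z_t\le2z_{t-1}+q_tw_t$. Hence $z_t\le w_t\sum_sq_s\le w_t/10$.

The total mass increases by $z_t/2$ at iteration $t$, so
$\E[L_T^N-1\mid E]\le a/10$. Since $L_T^N\ge1$, Markov's inequality gives
$\P(L_T^N\le1+a/4)\ge0.9\times0.6>1/2$. To conclude, note that
$1+a/4\le(1-a/4)(1+0.9a)$.

\subsection{Proof of Theorem~\ref{thm:sep}}

Part (1) follows from \eqref{eq:max}, since $A\le9(T+1)/P$ when $P_t=P$.

\subsubsection*{Part (2)}

With $N_t=N$ and $k_t=k$, the standard sampler fits the construction of
Section~\ref{sub:main}. We take $M=N$, $R_t=K_t^k$ and $\alpha_t=v_t/k$, and
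replace each average along a chain by the value at its end point. In
Lemma~\ref{lem:energy}, only \eqref{eq:absorb} needs a new proof.

Drop the indices, and let $\cE(f)=\langle f,(I-K)f\rangle$ and
$\cE'(f)=\langle f,(I-R^2)f\rangle$. As $K$ is positive, the spectral theorem
gives
\[
\langle g,f\rangle^2\le v\,\cE(f),\qquad\cE(Rf)\le\cE'(f)/k .
\]
Both $\cE$ and $\cE'$ are Dirichlet forms. They therefore grow by a factor of at
most $9$ when a function bounded by $3/2$ is squared. Hence
\[
\max\bigl(|\langle g,R(h^2)\rangle|,\,|\langle g,(Rh)^2\rangle|\bigr)
\le3\sqrt{\alpha\,\cE'(h)} .
\]
The variance of $h$ under $R(y,\cdot)$ is $\{R(h^2)-(Rh)^2\}(y)$. By
reversibility,
\[
D\ge\mu\bigl(\bar G\,\{R(h^2)-(Rh)^2\}\bigr)
\ge\cE'(h)-6\sqrt{\alpha\,\cE'(h)} .
\]
Thus $\cE'(h)\le2D+36\alpha$, and
$\mu(h^2Rg)=\langle g,R(h^2)\rangle\le D/2+C\alpha$, as required.

Lemma~\ref{lem:energy} now gives \eqref{eq:drift} and
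$V_t\le\Var_{\mu_t}(h_t)\le CA$. Inequality \eqref{eq:omega} holds with
$\Var(J_0)=\chi_t^2\le6$. The first bound on $\E\cM_\sigma^2$ in
\eqref{eq:mart}, together with \eqref{eq:L1}, yields
\[
\E\Bigl|\frac{L_T^N}{L_T}-1\Bigr|
\le C\Bigl(\sqrt{\frac{(T+1)(1+A)}N}+A\Bigr),\qquad A\le\frac{6(T+1)}k .
\]
Markov's inequality concludes.

\subsubsection*{Part (3): the model}

Let $a=8\eps/n$, so that $na\le1/2$. Split $\{1,\ldots,T\}$ into the blocks
$I_j=\{(j-1)r+1,\ldots,jr\}$, $j=1,\ldots,n$. A state is a pair
$(x,y)\in\{0,\ldots,n\}\times\{0,1\}^T$. Define weights by $w_t(0)=1$,
$w_0(j)=a2^{-r}$ for $j\ge1$, and
\[
w_t(j)=2w_{t-1}(j)\ \text{ if }t\in I_j,\qquad
w_t(j)=w_{t-1}(j)\ \text{ otherwise.}
\]
Under $\nu$, $x$ has law proportional to $w_0$, and $y$ is uniform and
independent of $x$. Let $G_0=1$ and
\[
G_t(x,y)=2y_t\,(1+\ind\{x=j\}),\qquad t\in I_j .
\]
Under $\pi_t$, $x$ and $y$ are independent, and the law of $x$ is proportional to
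$w_t$. Also $L_t=\sum_xw_t(x)/\sum_xw_0(x)$. This sequence is increasing, so
$\bar G_t\le4$, and
\begin{equation}\label{eq:LT}
\frac{1+8\eps}{1+\eps}\le L_T\le1+8\eps,\qquad L_{jr}-L_{(j-1)r}\le a .
\end{equation}

The kernel $K_t$ redraws $y$ from its marginal under $\pi_{t-1}$. Independently,
it moves $x$ from $0$ to each $j\ge1$ with probability $aw_{t-1}(j)$, moves it
from $j\ge1$ to $0$ with probability $a$, and otherwise leaves it unchanged. The
$x$-kernel is reversible, lazy and irreducible. Hence $K_t$ is positive and
uniformly ergodic. The Dirichlet form of the $x$-kernel is
$a\,\pi_{t-1}(\{f-f(0)\}^2)$, so its spectral gap is at least $a$.

For $t\in I_j$, write
\[
\bar G_t=u(x)(2y_t-1)+u(x),\qquad u(x)=\frac{1+\ind\{x=j\}}{1+\pi_{t-1}(x=j)}.
\]
Along a stationary chain, the first term is uncorrelated in time and
uncorrelated with the path of $x$, and it has variance at most $4$. The second
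has variance at most $\pi_{t-1}(x=j)\le a$, hence asymptotic variance at most
$2$. So $v_t\le6$, and the model belongs to $\mathcal C_T$.

\subsubsection*{Part (3): the lower bound}

Consider a standard sampler with cost at most $cn^3/\eps^3$. We show that it is
not $\eps$-accurate if $c$ is small enough.

Let $\cY$ be generated by the bit $y_t$ of each end point at iteration $t$, for
$t=1,\ldots,T$. These are independent fair bits, and they can be drawn before the
run. Call a particle of iteration $t$ a survivor if its bit equals $1$, and let
$N_t'$ be the number of survivors. For $t\in I_j$, let $F_t$ be the fraction of
survivors with $x=j$. Then
\[
L_T^N=\Pi\,H_T,\qquad\Pi=\prod_{t=1}^T\frac{2N_t'}{N_t},\qquad
H_t=\prod_{s=1}^t(1+F_s)\ge1 .
\]
If some $N_t'$ vanishes, then $\Pi=0$. In that case we set all $F_s=0$, and the
upper bounds on $H_T$ below are trivial. Otherwise, given $\cY$, the survivors
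form a standard sampler for the $x$-model with $N_t'$ particles, so
$\E[H_t\mid\cY]=L_t$.

We have $\Pi\le e^\Xi$, where $\Xi=\sum_t(2N_t'/N_t-1)$. This is a weighted sum
of independent symmetric signs, with variance $\Sigma^2=\sum_{t=1}^T1/N_t$ and
fourth moment at most $3\Sigma^4$.

\emph{Case 1: $\Sigma\ge820\eps$.} By symmetry and the Paley--Zygmund inequality,
$\P(\Xi\le-\Sigma/10)\ge0.99^2/6>0.16$. By \eqref{eq:LT} and Markov's inequality,
$\P(H_T\le1+80\eps\mid\cY)\ge0.9$. So, with probability greater than $0.14$,
\[
L_T^N\le e^{-2\eps}<(1-\eps)L_T .
\]

\emph{Case 2: $\Sigma<820\eps$.} By Cauchy--Schwarz,
\begin{equation}\label{eq:ks}
\sum_{t=1}^T\sqrt{k_t}\le\Sigma\Bigl(\sum_{t=1}^TN_tk_t\Bigr)^{1/2}
\le820\sqrt c\;\eps\,(n/\eps)^{3/2}.
\end{equation}
Let $E_j$ be the event that no particle has $x=j$ at the end of iteration
$(j-1)r$, and let $E=\bigcap_jE_j$. An initial draw has $x\ne0$ with probability
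at most $2^{-r}$. A Markov step enters a state whose block has not yet begun with
probability at most $2^{-r}$. Since $2^r\ge n^3/\eps^3$, a union bound gives
$\P(E\mid\cY)\ge1-c$.

Fix $j$. For $t\in I_j$ let $z_t=\E[H_{t-1}F_t\ind_{E_j}\mid\cY]$, and put
$z_{(j-1)r}=0$. Given $\cY$ and the previous iterations, a survivor of iteration
$t$ has $x=j$ with probability at most
\[
\pi_{t-1}^N(x=j)+k_t\,a\,w_{t-1}(j).
\]
If $t-1\in I_j$, then $H_{t-1}\pi_{t-1}^N(x=j)=2H_{t-2}F_{t-1}$. If
$t-1=(j-1)r$, then $\pi_{t-1}^N(x=j)=0$ on $E_j$. As $L_{t-1}\le2$, we obtain
\[
z_t\le2z_{t-1}+2ak_tw_{t-1}(j).
\]
The weight of state $j$ doubles at each step of the block. Hence
$z_t\le2ak^{(j)}w_{t-1}(j)$, where $k^{(j)}=\sum_{s\in I_j}k_s$, and so
$\sum_{t\in I_j}z_t\le2a^2k^{(j)}$.

Since $H_{t-1}F_t=H_t-H_{t-1}$, \eqref{eq:LT} also gives
$\sum_{t\in I_j}z_t\le a$. Take the geometric mean of the two bounds, sum over
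$j$, and use \eqref{eq:ks}:
\[
\E[(H_T-1)\ind_E\mid\cY]\le\sqrt2\,a^{3/2}\sum_{j=1}^n\sqrt{k^{(j)}}
\le\sqrt2\,a^{3/2}\sum_{t=1}^T\sqrt{k_t}\le C\sqrt c\;\eps .
\]
For $c$ small enough, it follows that $\P(H_T\le1+2\eps\mid\cY)\ge1/2$. Moreover
$\P(\Pi\le1)\ge\P(\Xi\le0)\ge1/2$. So, with probability at least $1/4$,
\[
L_T^N\le1+2\eps<(1-\eps)L_T,
\]
where the last inequality follows from \eqref{eq:LT} and $\eps\le1/16$.

In both cases the sampler fails to be $\eps$-accurate. Since $n=T/r$, this proves
part (3).

\subsection{Proof of Corollaries~\ref{cor:length} and \ref{cor:gap}}

Under (R), $\alpha_t\le s_t^2/P_t$. The choice of $P_t$ in
Corollary~\ref{cor:length} gives $A\le\eps^2/C$, and \eqref{eq:max} applies.

In Corollary~\ref{cor:gap}, condition (P) holds with
$\psi_t=\sum_{p\ge0}K_t^pg_t$. Then $b_t\le1/\gamma$ and
$v_t=\langle g_t,\psi_t+K_t\psi_t\rangle\le2/\gamma$. As $\gamma P\ge1$,
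\[
A\le\frac{3(T+1)}{\gamma P},\qquad\tau_t\le\frac1{1-(1-\gamma)^P}\le2 .
\]
The result follows from Theorem~\ref{thm:par} and Markov's inequality.

\subsection{Proof of Proposition~\ref{prop:mix}}

We may assume that the right side is finite. Then $\chi_t<\infty$, by joint
convexity of the $\chi^2$ divergence. By the spectral theorem,
\[
\frac{s_t^2}2=\int\frac{\mathsf m(\dd\lambda)}{1-\lambda}
=\sup_{f\text{ bounded}}\bigl\{2\pi_t(f)-2\pi_{t-1}(f)-\cE(f)\bigr\}.
\]
Here, with $q$ the proposal density,
\[
\cE(f)=\frac12\iint\min\{\pi_{t-1}(x)q(x,y),\,\pi_{t-1}(y)q(y,x)\}\,
\{f(y)-f(x)\}^2\,\dd x\,\dd y .
\]
A minimum of sums is at least the sum of the minima, so
$\cE\ge\sum_iw_i\cE^i$, where $\cE^i$ is the form of $K_t^i$. For each $f$, the
expression inside the supremum is therefore at most $\sum_iw_is_{t,i}^2/2$.

\begin{thebibliography}{99}

\bibitem[Andrieu and Roberts, 2009]{AR}
Andrieu, C. and Roberts, G.~O. (2009). The pseudo-marginal approach for efficient
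Monte Carlo computations. \emph{Ann. Statist.}, 37:697--725.

\bibitem[Beskos et~al., 2014]{BCJ}
Beskos, A., Crisan, D., and Jasra, A. (2014). On the stability of sequential
Monte Carlo methods in high dimensions. \emph{Ann. Appl. Probab.},
24:1396--1445.

\bibitem[C\'erou et~al., 2011]{CDG}
C\'erou, F., Del~Moral, P., and Guyader, A. (2011). A nonasymptotic theorem for
unnormalized Feynman--Kac particle models. \emph{Ann. Inst. Henri Poincar\'e
Probab. Stat.}, 47:629--649.

\bibitem[Dau and Chopin, 2022]{DC}
Dau, H.-D. and Chopin, N. (2022). Waste-free sequential Monte Carlo. \emph{J. R.
Stat. Soc. Ser. B}, 84:114--148. arXiv:2011.02328.

\bibitem[Del~Moral, 2004]{DM04}
Del~Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem[Del~Moral et~al., 2006]{DDJ}
Del~Moral, P., Doucet, A., and Jasra, A. (2006). Sequential Monte Carlo samplers.
\emph{J. R. Stat. Soc. Ser. B}, 68:411--436.

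\bibitem[Golowich et~al., 2026]{Gol}
Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster,
D.~J., and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding
parallel reasoning in language model inference. arXiv:2603.07887.

\bibitem[Gordin and Lif\v{s}ic, 1978]{GL}
Gordin, M.~I. and Lif\v{s}ic, B.~A. (1978). The central limit theorem for
stationary Markov processes. \emph{Soviet Math. Dokl.}, 19:392--394.

\bibitem[Guo et~al., 2025]{GTC25}
Guo, W., Tao, M., and Chen, Y. (2025). Provable benefit of annealed Langevin
Monte Carlo for non-log-concave sampling. In \emph{ICLR}.

\bibitem[Guo et~al., 2026]{GTC26}
Guo, W., Tao, M., and Chen, Y. (2026). Complexity analysis of normalizing
constant estimation: from Jarzynski equality to annealed importance sampling and
beyond. In \emph{ICLR}. arXiv:2502.04575.

\bibitem[He et~al., 2026]{He}
He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C. (2026). Understanding
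simulated annealing: from weak Poincar\'e inequalities to a discrete optimal
transport framework. arXiv:2605.05877.

\bibitem[Kipnis and Varadhan, 1986]{KV}
Kipnis, C. and Varadhan, S.~R.~S. (1986). Central limit theorem for additive
functionals of reversible Markov processes and applications to simple exclusions.
\emph{Comm. Math. Phys.}, 104:1--19.

\bibitem[Le~Fay et~al., 2026]{LCV}
Le~Fay, Y., Chopin, N., and Vihola, M. (2026). On the complexity of standard and
waste-free SMC samplers. arXiv:2604.03352.

\bibitem[Marion et~al., 2023]{MMS}
Marion, J., Mathews, J., and Schmidler, S.~C. (2023). Finite-sample complexity of
sequential Monte Carlo estimators. \emph{Ann. Statist.}, 51:1357--1375.

\bibitem[Mengersen and Tweedie, 1996]{MT}
Mengersen, K.~L. and Tweedie, R.~L. (1996). Rates of convergence of the Hastings
and Metropolis algorithms. \emph{Ann. Statist.}, 24:101--121.

\bibitem[Neal, 2005]{Neal}
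Neal, R.~M. (2005). Estimating ratios of normalizing constants using linked
importance sampling. arXiv:math/0511216.

\bibitem[Patel et~al., 2027]{PCB}
Patel, A.~R., Campbell, T., and Bouchard-C\^ot\'e, A. (2027). Densely annealed
importance sampling: asymptotic normality, adaptive schedules and
parallel-in-time implementation. arXiv:2612.40430.

\bibitem[Sivak and Crooks, 2012]{SC}
Sivak, D.~A. and Crooks, G.~E. (2012). Thermodynamic metrics and optimal paths.
\emph{Phys. Rev. Lett.}, 108:190602.

\end{thebibliography}

\end{document}
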